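\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof: }}{\hspace{\stretch{1}}$\square$\medskip}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_{\mathrm{n}}}
\newcommand{\Ee}{\mathbb{E}_{\mathrm{e}}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{The fluid limit of node-based preferences on\\ balanced regular overlays with few four-cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When all peers share the same ranking of their potential mates, the stable configuration is unique. Mathieu, Postelnicu and Reynier computed the fluid limit of its rank distribution for Erd\H{o}s--R\'enyi acceptance graphs of constant mean degree. We extend this limit to regular overlays, deterministic or with independent edges, under a uniformly random ranking. The quota is any fixed integer, the degree $d$ may grow with the number $N$ of nodes, and the convergence is uniform over all ranks.

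Two conditions are required. The overlay must have few four-cycles. If $d$ is unbounded, it must also be balanced: either its normalized spectrum stays away from $-1$, or it is vertex-transitive with $o(N/d^2)$ eigenvalues near $-1$. For simple matchings the first condition is necessary, and the exponent $2$ in the second cannot be lowered. As an application, the simple stable matching of the hypercube leaves $(\ln 2+o(1))N/d$ nodes unmatched on average.
\end{abstract}

\noindent\textbf{Key-words:} acyclic preferences, stratification, fluid limit, regular graphs, entropy, PDE

\tableofcontents

\section{Introduction}

In many distributed systems, peers choose their collaborators according to an intrinsic value, such as bandwidth or uptime. These \emph{node-based} preferences are acyclic, so they lead to a unique stable configuration~\cite{europar}. Mates in this configuration tend to have close ranks. This effect, called stratification, was used in~\cite{icdcs} to explain the behavior of BitTorrent.

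Mathieu, Postelnicu and Reynier~\cite{mpr} gave stratification an explicit form. For an Erd\H{o}s--R\'enyi acceptance graph of constant mean degree $d$ and one mate per node, their main theorem gives the uniform limit of the mean-field mating probabilities. They obtained the same limit from an exact recursion, and stated the mean-field limit equations for several mates per node.

Many overlays, however, are built by design and bear little resemblance to an Erd\H{o}s--R\'enyi graph. This raises two questions.
\begin{itemize}
\item \emph{Which local structures produce the same limit?} A structured overlay may have short cycles through every node.
\item \emph{Does the limit hold all the way down the ranking?} The best nodes influence the worst ones through a chain of about $d$ strata. When $d$ grows, small local errors can add up along this chain.
\end{itemize}

Most of the related exact results concern random graphs. Dyer, Frieze and Pittel~\cite{dfp} found the size of the corresponding greedy matching of a sparse Erd\H{o}s--R\'enyi graph. Mastin and Jaillet~\cite{mj} treated the bipartite case, with finitely many rank classes. Angel, Holroyd, Hutchcroft and Levy~\cite{ahhl} related the bipartite stable matching to the Mallows permutation, whose scaling limit is due to Starr~\cite{starr}. Greedy online matchings have also been analyzed on sparse configuration and block models~\cite{nsp,bcss}.

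On a fixed graph with a random ranking, the simple stable matching is the output of the \textsc{Ranking} algorithm, which is mainly studied for its worst-case ratio~\cite{kvv,dy}. Gamarnik and Goldberg~\cite{gg} obtained exact asymptotics for a different greedy matching, driven by a random order on the edges, on regular graphs whose girth is large compared with their degree. To our knowledge, the rank distribution on deterministic graphs of growing degree had not been determined.

\subsection{Contribution}

We prove that the fluid limit of~\cite{mpr} describes the true mating probabilities on every regular overlay that has few four-cycles and satisfies a balance condition (Theorem~\ref{th:main}). The ranking is uniformly random and the quota $b$ is fixed. The result contains the Erd\H{o}s--R\'enyi case. It also covers deterministic graphs of girth $4$ and unbounded degree, like the hypercube. The balance condition alone implies that mates are on average $O(N/d)$ ranks apart (Theorem~\ref{th:tail}).

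We then test the two hypotheses. For $b=1$ the four-cycle condition is necessary (Theorem~\ref{th:converse}), so it characterizes the balanced overlays that obey the fluid limit. Bipartite overlays show that the balance condition cannot be dropped (Theorem~\ref{th:bip}).

The Gr\"onwall argument of~\cite{mpr} loses a factor $e^{8d}$, and its exact recursion is specific to Erd\H{o}s--R\'enyi graphs. We show instead that the system forgets its past. An entropy drives it towards a traveling wave, up to a shift that has opposite signs at adjacent nodes, and the balance condition forces this shift to vanish. The method gives no rate of convergence.

\subsection{Roadmap}

Section~\ref{sec:model} presents the model. Section~\ref{sec:generic} gives the basic formulas and the two assumptions. The fluid limit and its consequences are stated in Section~\ref{sec:fluid}, the assumptions are examined in Section~\ref{sec:sharp}, and Section~\ref{sec:conclusion} is a short conclusion. The longer proofs are in the appendices.

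\section{Model and notation}
\label{sec:model}

Let $V$ be a set of $N$ nodes. A \emph{regular overlay} of degree $d$ is a symmetric matrix $W=(w_{uv})_{u,v\in V}$ with entries in $[0,1]$, zero diagonal, and all row sums equal to $d$. The acceptance graph $G$ contains each edge $\{u,v\}$ independently with probability $w_{uv}$, in which case we write $u\sim v$. We set
$$p=\frac dN,\qquad P=\frac Wd,\qquad \varepsilon=p\,\tr P^4 .$$
As $1$ is an eigenvalue of $P$, we have $p\le\varepsilon$. Here are the main examples.

\paragraph{Erd\H{o}s--R\'enyi} All off-diagonal entries are equal, and $\varepsilon\le 2p$.

\paragraph{Deterministic} $W$ is the adjacency matrix of a $d$-regular graph. If this graph has $Q$ four-cycles, then $\varepsilon=8Q/(Nd^3)+(2d-1)/d^2$.

\paragraph{Random bipartite} $V$ has two sides of size $N/2$. The entries are $2p$ across the sides and $0$ within them, and $\varepsilon=2p$.

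\bigskip
The nodes are ranked uniformly at random, independently of $G$. We call $v_i$ the node of rank $i$, rank $1$ being the best. Every node prefers better-ranked neighbors and can have up to $b$ mates. We write $u\leftrightarrow v$ if $u$ and $v$ are mates in the stable configuration. For $1\le c\le b$:
\begin{itemize}
\item $D_c(i,j)$ is the probability that $v_j$ is the $c^{th}$ best mate of $v_i$;
\item $S_c(i,j)=1-\sum_{k<j}D_c(i,k)$, for $j\le N+1$, is the probability that $v_i$ has fewer than $c$ mates of rank less than $j$;
\item $\rho(v,j)$ is the quota of $v$ minus its number of mates of rank at most $j$;
\item $B(i,j)=p\,\E\sum_{k\le i}\rho(v_k,j)$, for $i\le j\le N$, is the \emph{backlog}. It measures the slots of the $i$ best nodes that the $j$ best nodes do not fill, and it is $0$ if $i\le0$.
\end{itemize}
These are exact quantities, with no mean-field approximation.

All limits are taken along a sequence of overlays, with $b$ fixed and $d$ bounded away from $0$. The letter $C$ denotes constants that depend neither on the ranks nor on the position in the sequence.

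\section{Generic formulas and assumptions}
\label{sec:generic}

\subsection{Greedy construction}

Scan the edges in any order in which each node sees its own edges from best to worst, and keep an edge if both its ends still have a free slot. The result is the stable configuration. It is therefore the unique solution of
\begin{equation}
u\leftrightarrow v\iff
\left\{\begin{array}{l}
u\sim v,\\
u\text{ has fewer than $b$ mates better than }v,\\
v\text{ has fewer than $b$ mates better than }u.
\end{array}\right.
\label{eq:rule}
\end{equation}
The same holds for node-dependent quotas. In particular, the stable edges among the $j$ best nodes depend only on the ranked graph that these nodes induce. Deleting edges that are not stable changes nothing.

We will use the following form of the alternating path argument of~\cite{kvv}.

\begin{lemma}
\label{lem:l1}
If two systems differ only by their quota vectors $b$ and $b'$, then for every $j$,
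$$\sum_v|\rho(v,j)-\rho'(v,j)|\le2\sum_v|b(v)-b'(v)| .$$
\end{lemma}

\begin{proof}
Run the two scans together. If only one of them keeps an edge, then at some end of this edge it had a free slot and the other scan had none. The difference decreases by $1$ at that end, and increases by at most $1$ at the other. So the $\ell^1$ distance between the vectors of free slots never increases. Scan first the edges with both ends among the $j$ best nodes, then those with exactly one. Each $\rho(v,j)$ is read at the end of one of these two phases.
\end{proof}

\subsection{Assumptions on the overlay}

\begin{ass}[Few four-cycles]
\label{ass:cycles}
$\varepsilon\to0$.
\end{ass}
For a deterministic overlay, this means that $d\to\infty$ and that there are $o(Nd^3)$ four-cycles. It is enough that $d\to\infty$ and that the largest number of common neighbors of two nodes be $o(d)$.

\begin{ass}[Balance]
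\label{ass:balance}
For some fixed $\gamma\in(0,1)$, one of the following holds:
\begin{itemize}
\item[(a)] $d$ is bounded;
\item[(b)] $P$ has no eigenvalue below $-1+\gamma$;
\item[(c)] the automorphisms of $W$ act transitively on $V$, and $P$ has $o(N/d^2)$ eigenvalues below $-1+\gamma$, counted with multiplicity.
\end{itemize}
\end{ass}
Eigenvalues near $-1$ come from nearly bipartite parts of the overlay, in which one side can run short of mates. No spectral gap at $+1$ is required, so the overlay does not have to be an expander.

\section{Fluid limit}
\label{sec:fluid}

\subsection{Limit equations}

We measure ranks in units of $1/p$. Let $F_c(\lambda)$ be the probability that a Poisson variable of mean $\lambda$ is less than $c$. Since $F_b$ is Lipschitz, Picard iteration shows that
\begin{equation}
\Lambda(x,y)=\int_0^yF_b(\Lambda(z,x))\dd z\qquad(x,y\ge0)
\label{eq:lambda}
\end{equation}
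has a unique solution, which is continuous. With $\mS_0=0$, we define
$$\mS_c(x,y)=F_c(\Lambda(x,y)),\qquad
\mD_c(x,y)=-\partial_y\mS_c(x,y)=(\mS_c-\mS_{c-1})(x,y)\,\mS_b(y,x).$$
Up to the scaling $x=d\alpha$, $y=d\beta$, this is the mean-field system of~\cite{mpr}. For $b=1$,
$$\mS_1(x,y)=\frac{e^x}{e^x+e^y-1},\qquad \mD_1(x,y)=\frac{e^{x+y}}{(e^x+e^y-1)^2},$$
and $d\,\mD_1(d\alpha,d\beta)$ is the limit found in~\cite[Theorem 1]{mpr}.

Far from the best nodes, the solution turns out to be a traveling wave. The function $\Phi=F_1+\dots+F_b$ decreases from $b$ to $0$, with $\Phi'=-F_b$. Hence $f_c=F_c\circ\Phi^{-1}$ is an increasing $1$-Lipschitz bijection from $[0,b]$ to $[0,1]$. We write $f=f_b$ and define the wave $\psi$ by
\begin{equation}
\psi'=-f(\psi)f(b-\psi),\qquad\psi(0)=b/2 .
\label{eq:wave}
\end{equation}
It satisfies $\psi(-h)=b-\psi(h)$, and it tends to $0$ exponentially fast at $+\infty$ because $f(a)\ge a/b$. For $b=1$, we get $\psi(h)=1/(1+e^h)$.

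\subsection{Convergence theorem}

\begin{theorem}
\label{th:main}
Under Assumptions~\ref{ass:cycles} and~\ref{ass:balance}, for every $1\le c\le b$,
$$\max_{i\ne j}\Big|\frac{D_c(i,j)}p-\mD_c(pi,pj)\Big|\to0
\qquad\text{and}\qquad
\max_{i,j}\big|S_c(i,j)-\mS_c(pi,pj)\big|\to0 .$$
Moreover, $\mS_c(x,x+h)\to f_c(\psi(h))$ as $x\to\infty$, locally uniformly in $h$.
\end{theorem}

For these overlays, the limit depends on the degree and on nothing else. One step of the proof does not use the four-cycle condition, and we state it separately.

\begin{theorem}
\label{th:tail}
Under Assumption~\ref{ass:balance}, $B(i,j)\le C\,(1+p(j-i))^{-1/2}$ for all $i\le j\le N$.
\end{theorem}

On average, at most $B(j,j)/p$ stable edges join the $j$ best nodes to the others. Summing over $j$, the expected total rank difference of the stable edges is $O(N/d)$ per node.

Both theorems are proved in Appendix~\ref{app:main}. When the two assumptions hold and $d\to\infty$, they have the following corollaries.
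\begin{itemize}
\item If $b=1$, $pi\to\infty$ and $p(N-i)\to\infty$, then $p$ times the signed rank difference between $v_i$ and its mate converges to the logistic law, of density $e^h/(1+e^h)^2$.
\item The expected number of unused slots is
\begin{equation}
\Big(\int_0^\infty\psi(h)\dd h+o(1)\Big)\frac Nd,\qquad\text{which is }(\ln2+o(1))\frac Nd\text{ for }b=1 .
\label{eq:unmatched}
\end{equation}
Indeed, this number is $\sum_{i,c}S_c(i,N+1)$. For fixed $M$, the ranks $i>N-M/p$ are handled by Theorem~\ref{th:main} and the identity $\sum_cf_c(a)=a$. By Theorem~\ref{th:tail}, the other ranks contribute at most $CM^{-1/2}/p$.
\end{itemize}
The constant $\ln 2$ agrees with the fraction $\ln(2-e^{-d})/d$ known for random graphs~\cite{dfp,mj}.

\subsection{Examples}

The following overlays satisfy both assumptions.
\begin{itemize}
\item Erd\H{o}s--R\'enyi overlays with $p\to0$.
\item Non-bipartite Ramanujan graphs with $d\to\infty$ and $d=o(N)$. Here $\varepsilon\le p+4/d$, and (b) holds.
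\item The hypercube of dimension $d\to\infty$. Here $\varepsilon\le3/d$, and at most $Ne^{-d/8}$ eigenvalues are below $-1/2$, so (c) holds.
\item Any of these with independent link failures, as long as the mean degree stays bounded away from $0$. Multiplying $W$ by a factor $r\le1$ preserves $P$ and decreases $d$ and $\varepsilon$.
\end{itemize}

\section{Role of the assumptions}
\label{sec:sharp}

\subsection{Four-cycles}

\begin{theorem}
\label{th:converse}
Let $b=1$. If a sequence of regular overlays satisfies $\max_{i\ne j}|D_1(i,j)/p-\mD_1(pi,pj)|\to0$, then $\varepsilon\to0$.
\end{theorem}

So for $b=1$ and balanced overlays, the fluid limit holds if and only if $\varepsilon\to0$. The proof is in Appendix~\ref{app:converse}.

\subsection{Bipartite overlays}

A random bipartite overlay is transitive, and its only negative eigenvalue is $-1$, with multiplicity one. Theorem~\ref{th:main} applies to it when $d=o(\sqrt N)$. This threshold is the right one.

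\begin{theorem}
\label{th:bip}
Consider random bipartite overlays with $p\to0$ and $d/\sqrt N\to\infty$. For every fixed $M$, the expected number of stable edges with rank difference at most $M/p$ is $o(N)$. In particular, the fluid limit fails although Assumption~\ref{ass:cycles} holds.
\end{theorem}

\begin{proof}
Condition on $G$ and on the order within each side. This fixes the stable configuration, while the interleaving of the sides remains uniform. Let $N_k$ be the number of nodes of the second side that precede the $k^{th}$ node of the first side. If this node is mated with the $l^{th}$ node of the second side, their ranks differ by at least $|l-N_k|$.

For $\delta N\le k\le(\frac12-\delta)N$, the hypergeometric central limit theorem shows that $N_k$ is asymptotically normal with variance of order $N$. As $M/p=o(\sqrt N)$, we get $\prob(|l-N_k|\le M/p)\to0$, uniformly in $k$ and $l$. The other values of $k$ account for $O(\delta N)$ edges, and $\delta$ is arbitrary. The fluid limit would give order $N$ such edges.
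\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For a random ranking, the fluid limit of node-based preferences is shared by all balanced regular overlays with few four-cycles. For simple matchings on balanced overlays, the four-cycle condition is exact. We have not proved its necessity for $b>1$, and we do not claim that Assumption~\ref{ass:balance} is necessary for every overlay. An exact balance criterion and a rate of convergence remain to be found.

\begin{thebibliography}{99}

\bibitem{ahhl} O.~Angel, A.~E. Holroyd, T.~Hutchcroft, and A.~Levy. Mallows permutations as stable matchings. arXiv:1802.07142, 2018.

\bibitem{ap} E.~Audusse and B.~Perthame. Uniqueness for scalar conservation laws with discontinuous flux via adapted entropies. \emph{Proc. Roy. Soc. Edinburgh A}, 135:253--265, 2005.

\bibitem{bh} A.~D. Barbour and P.~Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.}, 95:473--480, 1984.

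\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{bcss} A.~Brandenberger, B.~Chin, N.~S. Sheffield, and D.~Shyamal. Matching algorithms in the sparse stochastic block model. arXiv:2403.02140, 2024.

\bibitem{dy} M.~Derakhshan and T.~Yu. A unified framework for analysis of randomized greedy matching algorithms. arXiv:2604.00331, 2026.

\bibitem{dfp} M.~Dyer, A.~Frieze, and B.~Pittel. The average performance of the greedy matching algorithm. \emph{Ann. Appl. Probab.}, 3(2):526--552, 1993.

\bibitem{europar} A.-T. Gai, D.~Lebedev, F.~Mathieu, F.~de Montgolfier, J.~Reynier, and L.~Viennot. Acyclic preference systems in P2P networks. In \emph{Euro-Par}, pages 825--834, 2007.

\bibitem{icdcs} A.-T. Gai, F.~Mathieu, F.~de Montgolfier, and J.~Reynier. Stratification in P2P networks: application to BitTorrent. In \emph{ICDCS}, 2007.

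\bibitem{gg} D.~Gamarnik and D.~Goldberg. Randomized greedy algorithms for independent sets and matchings in regular graphs: exact results and finite girth corrections. arXiv:0807.1277, 2008.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{hmp} A.~E. Holroyd, J.~B. Martin, and Y.~Peres. Stable matchings in high dimensions via the Poisson-weighted infinite tree. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 56, 2020.

\bibitem{kvv} R.~M. Karp, U.~V. Vazirani, and V.~V. Vazirani. An optimal algorithm for on-line bipartite matching. In \emph{STOC}, pages 352--358, 1990.

\bibitem{kruzhkov} S.~N. Kruzhkov. First order quasilinear equations in several independent variables. \emph{Math. USSR Sbornik}, 10:217--243, 1970.

\bibitem{mj} A.~Mastin and P.~Jaillet. Greedy online bipartite matching on random graphs. arXiv:1307.2536, 2013.

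\bibitem{mpr} F.~Mathieu, G.~Postelnicu, and J.~Reynier. The stable configuration in acyclic preference-based systems. INRIA Research Report 6628, arXiv:0809.0833, 2008.

\bibitem{mz} R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.}, 4:839--860, 2003.

\bibitem{nsp} N.~Noiry, F.~Sentenac, and V.~Perchet. Online matching in sparse random graphs: non-asymptotic performances of greedy algorithm. arXiv:2107.00995, 2021.

\bibitem{rv} M.~Rudelson and R.~Vershynin. Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM}, 54(4), 2007.

\bibitem{starr} S.~Starr. Thermodynamic limit for the Mallows model on $S_n$. \emph{J. Math. Phys.}, 50:095208, 2009.

\bibitem{tanner} R.~M. Tanner. Explicit concentrators from generalized $N$-gons. \emph{SIAM J. Algebraic Discrete Methods}, 5:287--293, 1984.

\end{thebibliography}

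\appendix

\section{Proof of Theorems~\ref{th:main} and~\ref{th:tail}}
\label{app:main}

The argument has four parts:
\begin{itemize}
\item we transfer the spectral information on $W$ to intervals of ranks, and deduce Theorem~\ref{th:tail} (\S\ref{app:sampling}, \S\ref{app:backlog});
\item we show that an interval of $O(1/p)$ ranks looks like a tree, which settles the case of the best nodes (\S\ref{app:local});
\item further down the ranking, we condition on the past, derive an approximate PDE, and show that its solution is close to $\psi$ (\S\ref{app:pde}, \S\ref{app:resolution});
\item we turn this into uniform convergence (\S\ref{app:uniform}).
\end{itemize}

\subsection{Sampling the overlay}
\label{app:sampling}

For functions on $V$, we write $\langle g\rangle=\frac1N\sum_vg(v)$, $\langle g,g'\rangle=\langle gg'\rangle$ and $\|g\|^2=\langle g^2\rangle$. The average of $g$ over a set $X$ is $[g]_X$. Let $\Pi$ be the orthogonal projection on the eigenspaces of $P$ with eigenvalues below $-1+\gamma$.

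\begin{lemma}
\label{lem:slow}
Assume (b) or (c). Let $\xi(v)$ be a function of $\rho(v,j)$ with values in $[-1,1]$ if the rank of $v$ lies in a given interval, and $0$ otherwise. Then $d^2\,\E\|\Pi\xi\|^2\to0$, uniformly in $j$, the interval and the function.
\end{lemma}

\begin{proof}
In case (b), $\Pi=0$. In case (c), let $\nu$ be the rank of $\Pi$. By transitivity, $\|\Pi1_{\{v\}}\|^2=\nu/N^2$ for all $v$. Also $\E\xi$ is constant, so $\Pi\,\E\xi=0$.

Generate the system from $N$ independent variables. The variable of a node $z$ consists of a uniform label, used for the ranking, and of the edges from $z$ to the preceding nodes in a fixed enumeration of $V$. Resampling it changes the set of the $j$ best nodes only at $z$ and at one other node $z'$. If $z$ and $z'$ get quota $0$, the two versions of $\rho(\cdot,j)$ coincide. By Lemma~\ref{lem:l1}, the resampling thus changes $O(b)$ values of $\rho(\cdot,j)$. It also changes the set of nodes ranked in the interval by at most four nodes. So it changes $O(b)$ coordinates of $\xi$.

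The Efron--Stein inequality~\cite[Theorem 3.1]{blm} bounds a variance by half the sum of the mean squared changes under such resamplings. Applied to each coordinate of $\Pi\xi$, it gives $\E\|\Pi\xi\|^2\le C\nu/N=o(d^{-2})$.
\end{proof}

Now let $X,X'$ be disjoint sets of $n$ nodes, chosen uniformly and independently of $G$, and let $L=pn$. Let $A$ be the adjacency matrix of $G$. For a function $g$ on $X$ or on $X'$, extended by $0$, we define
$$\bar g=\frac{Wg}L,\qquad \hat g=\frac{Ag}L .$$
If $g$ is defined on $X$, then $\langle\bar g\rangle=[g]_X$. The next lemma holds for all functions at once, so it can be applied to functions that depend on the stable configuration. The use of symmetrization for random submatrices follows~\cite{rv}.

\begin{lemma}
\label{lem:sampling}
Fix $\alpha,\beta\in[-1,1]$ and $\delta>0$. There is a constant $C_\delta$ such that, if $C_\delta\le L\le d/C_\delta$, some random variable $R\ge0$ with $\E R\le C_\delta L^{-2}$ satisfies the following. For all $g:X\to[-1,1]$ and $g':X'\to[-1,1]$,
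\begin{align}
\|\bar g\|^2&\le(1+\delta)[|g|]_X+R,\label{eq:s1}\\
2\alpha\langle\bar g,\bar g'\rangle+2\beta[g'\hat g]_{X'}&\le[g'^2]_{X'}+\|(\alpha P+\beta)\bar g\|^2+\delta[|g|]_X+R,\label{eq:s2}\\
[\min(1,2\hat g)]_{X'}&\ge(2-\delta)[g]_X-\|\bar g\|^2-R\qquad\text{if }g\ge0.\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
The rows of $W$ and $PW$ have entries in $[0,1]$ and sum $d$. If such a row is summed over a uniform set of at most $2n$ nodes and divided by $L$, the result has fourth central moment $O(L^{-2})$. This is clear for sampling with replacement, and sampling without replacement can only lower the mean of a convex function of the sum~\cite[Theorem 4]{hoeffding}.

Let $\Xi=W1_X/L$, which has mean $1$. As $|\bar g|\le\Xi$, we have $\bar g^2\le(1+\delta)|\bar g|+C_\delta(\Xi-1)^4$. Averaging over $V$ gives~\eqref{eq:s1}.

Next, let $\Gamma$ be $2$-Lipschitz with $\Gamma(0)=0$, and set $\chi_g=\alpha P\bar g+\beta\hat g$. Let $h_g(v)$ be the mean of $\Gamma(\chi_g(v))$ over $G$, with $X$ and $g$ fixed. We claim that
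\begin{equation}
\E\sup_g\Big(\big|[\Gamma(\chi_g)]_{X'}-\langle h_g\rangle\big|-\tfrac\delta2[|g|]_X\Big)\le C_\delta L^{-2}.
\label{eq:ulln}
\end{equation}
To sample $X'$, first add $N\bmod n$ uniform nodes to $X$, and call the result $X^+$. Split the remaining nodes at random into $n$ equal blocks, and pick one node in each block. Given $X$, $X^+$ and the blocks, the picked nodes, with their edges to $X$, are independent. The conditional mean of $[\Gamma(\chi_g)]_{X'}$ is $\mu_g=[h_g]_{V\setminus X^+}$.

Put $\theta=L/d=n/N$ and $\theta^+=|X^+|/N\le2\theta\le\frac12$. Since $|h_g|\le2(P+P^2)|g|/\theta$,
$$|\mu_g-\langle h_g\rangle|=\frac{|\langle\theta^+-1_{X^+},h_g\rangle|}{1-\theta^+}
\le4\theta\,\big[|g|(4+\Xi^+)\big]_X,\qquad \Xi^+=\frac{(W+PW)1_{X^+}}L .$$
Given $z\in X$, the variable $\Xi^+(z)$ has mean at most $5$ and fourth central moment $O(L^{-2})$. The right side is therefore at most $40\theta[|g|]_X+4[(\Xi^+-6)_+]_X$, and the last term has mean $O(L^{-2})$. We may assume that $40\theta\le\delta/4$.

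It remains to bound the deviations from $\mu_g$. Let $\sigma_v$ be independent uniform signs. The contraction principle~\cite[Lemma 5]{mz} states that, for any functions $\Omega$ and $t_v$,
$$\E\sup_g\Big(\Omega(g)+\sum_v\sigma_v\Gamma(t_v(g))\Big)\le\E\sup_g\Big(\Omega(g)+2\sum_v\sigma_vt_v(g)\Big).$$
Symmetrization with an independent copy, followed by this principle, gives for either sign
\begin{align*}
\E\sup_g\Big(\pm\big([\Gamma(\chi_g)]_{X'}-\mu_g\big)-\tfrac\delta4[|g|]_X\Big)
&\le2\,\E\sup_g\Big(2[\sigma\chi_g]_{X'}-\tfrac\delta8[|g|]_X\Big)\\
&=2\,\E\big[(2|\zeta|-\tfrac\delta8)_+\big]_X,
\end{align*}
where $\zeta(z)=\frac1L\sum_{v\in X'}\sigma_v(\alpha PW+\beta A)_{vz}$. Now $(2|\zeta|-\delta/8)_+\le C_\delta\zeta^4$, and
$$\E\zeta(z)^4\le 12L^{-4}\,\E\Big(\sum_{v\in X'}(PW+A)_{vz}\Big)^2=O(L^{-2}).$$
Both suprema are nonnegative (take $g=0$), so their sum bounds their maximum. This proves~\eqref{eq:ulln}.

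For fixed $g$, the mean of $\langle\chi_g^2\rangle$ over $G$ is at most $\|(\alpha P+\beta)\bar g\|^2+[|g|]_X/L$. To get~\eqref{eq:s2}, apply~\eqref{eq:ulln} with $\Gamma(t)=\max_{|s|\le1}(2st-s^2)\le t^2$, and note that $[g'P\bar g]_{X'}=\langle\bar g,\bar g'\rangle$. To get~\eqref{eq:s3}, apply it with $\chi_g=\hat g$ and $\Gamma(t)=\min(1,2t)\ge2t-t^2$.
\end{proof}

\subsection{Bounding the backlog}
\label{app:backlog}

We prove Theorem~\ref{th:tail}. It is trivial for bounded $d$, so we assume (b) or (c). Define
$$Z(i,j)=\{v_k:\ k\le i,\ \rho(v_k,j)>0\}.$$
By~\eqref{eq:rule}, two adjacent nodes of $Z(i,j)$ are mates, so this set induces a graph of maximal degree at most $b$. We first show that it expands, by a sampled version of the eigenvalue bound of~\cite{tanner}.

Let $\delta$ be small, let $L=pn$ and $d/L$ be large in terms of $\delta$ and $b$, and put $s=2n$. Take $1\le i\le j-2s$. Let $X$ consist of the $s$ consecutive nodes that end at rank $\max(i,s)$, and let $X_1,X_2$ be its two halves. Let $X'$ consist of the nodes with rank in $(j-s,j]$. We put
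$$Z=Z(i,j)\cap X,\qquad g_m=1_{Z\cap X_m},\qquad z_m=[g_m]_{X_m},\qquad z=\frac{z_1+z_2}2=\frac{|Z|}s .$$
Below, $R$ stands for variables of mean $O(L^{-2})$.

We apply~\eqref{eq:s2} to $(X_1,X_2)$ with $\alpha=1$ and $\beta=-\gamma/2$. We have $[g_2\hat g_1]_{X_2}\le bz_2/L$, and
$$\|(P-\gamma/2)\bar g_1\|^2\le(1-\gamma/2)\|\bar g_1\|^2+4\|\Pi\bar g_1\|^2 .$$
As $\|\Pi\bar g_1\|\le\frac dL\|\Pi g_1\|$, Lemma~\ref{lem:slow} lets us include the last term in $R$. With~\eqref{eq:s1}, we obtain
$$2\langle\bar g_1,\bar g_2\rangle\le z_2+(1-\gamma/2)z_1+O(\delta)z+R .$$
Averaging this with the symmetric inequality, and using~\eqref{eq:s1} again,
$$\Big\|\frac{\bar g_1+\bar g_2}2\Big\|^2\le\Big(1-\frac\gamma8+O(\delta)\Big)z+R .$$
We now apply~\eqref{eq:s3} to $(X,X')$ and $1_Z$. Write $\deg_Z(u)$ for the number of neighbors of $u$ in $Z$. For $\delta$ small enough,
$$[\min(1,\deg_Z/L)]_{X'}\ge\kappa z-R,\qquad\text{with }\kappa=1+\gamma/16 .$$

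A node $u\in X'$ that is not mated with one of its neighbors in $Z$ has $b$ mates better than this neighbor. So in all cases $u$ has at least $\min(b,\deg_Z(u))\ge b\min(1,\deg_Z(u)/L)$ mates of rank at most $i$. Summing over $X'$,
\begin{equation}
B(i,j-s)-B(i,j)\ \ge\ \kappa bp\,\E|Z|-\frac CL\ \ge\ \kappa\big(B(i,j)-B(i-s,j)\big)-\frac CL .
\label{eq:drift}
\end{equation}

Let $m_l=\max_jB(j-l,j)$. This sequence is nonincreasing, it vanishes for $l\ge N$, and $m_l-m_{l+s}\le2bL$. For $l\ge2s$, inequality~\eqref{eq:drift} gives $(1+\kappa)m_l\le m_{l-s}+\kappa m_{l+s}+C/L$, that is,
$$\kappa(m_l-m_{l+s})\le m_{l-s}-m_l+C/L .$$
Let $k<N$ be such that $h=pk$ is large, and choose $n=\lceil h^{3/4}/p\rceil$. Since $h\le d$, both $L$ and $d/L$ are large. For $l\ge k$ we can iterate the last inequality at least $h^{1/4}/5$ times, which gives
$$m_l-m_{l+s}\le2bL\kappa^{-h^{1/4}/5}+C/L\le C/L .$$
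Hence $m_k-m_{2k}\le Ch/L^2\le Ch^{-1/2}$. Summing over $k,2k,4k,\dots$ yields $m_k\le Ch^{-1/2}$. Bounded values of $h$ follow from $m_k\le m_{k+l}+bpl$. This proves Theorem~\ref{th:tail}.

\subsection{Local structure}
\label{app:local}

From now on both assumptions hold, so $p\to0$ and $N\to\infty$. Set
$$t_2=\frac{\tr P^2}N,\qquad t_3=p\,\tr P^3 .$$
We have $p\,\tr P^2\le1$, because $w_{uv}\le1$. The Cauchy--Schwarz inequality gives $t_2\le\sqrt{\varepsilon/d}$ and $t_3\le\sqrt\varepsilon$. For $l\ge4$, we have $p\,\tr P^l\le\varepsilon$.

Consider a fixed connected graph on $k$ prescribed ranks. The probability that $G$ contains it is $(1+o(1))N^{-k}$ times the sum, over the injective maps into $V$, of the product of the weights $w_{uv}$ of its edges. For a tree, the sum over all maps is $Nd^{k-1}$. The maps that identify two vertices at distance $l\ge2$ contribute $d^{k-1}\tr P^l\le Nd^{k-1}t_2$. If the graph has a cycle of length $l$, the sum is at most $d^k\tr P^l$. Therefore
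\begin{equation}
\prob(G\text{ contains the graph})=
\begin{cases}(1+o(1))\,p^{k-1}&\text{for a tree,}\\ o(p^{k-1})&\text{otherwise.}\end{cases}
\label{eq:counts}
\end{equation}

Take $n$ consecutive ranks with $pn\to T\in(0,\infty)$. The graph that they induce, rooted at any prescribed rank, converges locally to the Galton--Watson tree with Poisson$(T)$ offspring. Indeed, the probability of a given ball is obtained by counting its embeddings and excluding further edges at its vertices. By Bonferroni's inequalities and~\eqref{eq:counts}, this has the same limit as in an Erd\H{o}s--R\'enyi graph.

The stable configuration is local too, by a standard argument~\cite{gg,hmp}. Call a path $u_0u_1u_2\dots$ \emph{descending} if each $u_{k+2}$ is better than $u_k$. Unfolding~\eqref{eq:rule} shows that the mates of $u_0$ are determined by the descending paths from $u_0$. Within our $n$ ranks, and also in the limit tree with independent uniform marks as ranks,
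\begin{equation}
\prob(\text{a descending path of length $r$ starts at the root})\le\frac{T^r}{\lceil r/2\rceil!}+o(1).
\label{eq:descending}
\end{equation}

On a rooted tree with no infinite descending path, \eqref{eq:rule} has a unique solution. Say that a child makes an \emph{offer} to the root if, in its own subtree, it does not fill its quota with nodes better than the root. The edges that this child prefers to the root are not affected by the rest of the tree. So the mates of the root are its $b$ best offers.

\begin{lemma}
\label{lem:top}
If $pi$ and $pj$ are bounded, then $S_c(i,j)-\mS_c(pi,pj)\to0$.
\end{lemma}

\begin{proof}
Passing to a subsequence, we can keep only the $n\ge\max(i,j-1)$ best nodes, with $pn\to T\in(0,\infty)$, $pi\to x$ and $pj\to y$. By the above, $S_c(i,j)$ tends to the probability that a root of mark $x$ gets fewer than $c$ offers of mark less than $y$, in the Poisson tree with uniform marks in $[0,T]$. The marks of the children form a Poisson process of rate $1$, and their subtrees are independent. The number of these offers is thus Poisson, and its mean solves~\eqref{eq:lambda}.
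\end{proof}

\subsection{PDE}
\label{app:pde}

In \S\ref{app:pde} and \S\ref{app:resolution}, we fix ranks $J\le N$ with $pJ\to\infty$. Then $d\to\infty$, so (b) or (c) holds. Let $n\le J/2$ be even, and put $T=pn$ and $t=J-n$. Let $Y$ be the set of nodes with rank in $(t,J]$, and let $i_x=t+\lceil x/p\rceil$ for $x\in(0,T]$.

We condition on the $\sigma$-field $\mF$ generated by $G$, by $v_1,\dots,v_t$ and by the set $Y$. Given $\mF$, the order of $Y$ is uniform. We average over the nodes and over the directed edges of $Y$ with
$$\En[g(v)]=\frac1n\,\E\sum_{v\in Y}g(v),\qquad
\Ee[g(v,z)]=\frac1{nT}\,\E\sum_{v,z\in Y,\ v\sim z}g(v,z).$$
The operator $\Ee$ is symmetric in $v$ and $z$. By regularity, the degree of a node of $Y$ inside $Y$ has mean $T+O(p)$ and variance $O(T)$. For bounded $g$, this gives
\begin{equation}
\Ee[g(v)]=\En[g(v)]+O(T^{-1/2}).
\label{eq:marginal}
\end{equation}

\paragraph{Reduction to trees}
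Call \emph{old} the nodes with rank in $(t-n,t]$. Let $H$ be the graph formed by the edges of $G$ inside $Y$ and between $Y$ and the old nodes. An old node $u$ gets the quota $\rho(u,t)$, and the nodes of $Y$ get the quota $b$. All this is $\mF$-measurable.

For $v\in Y$, consider the tree of non-backtracking walks of $H$ that start at $v$. The copies of the nodes of $Y$ get independent uniform marks in $[0,T]$, except the root, which gets the mark $x$. The copies of the old nodes get negative marks that reproduce their order. The degrees are bounded, and a descending path visits at most $2n$ old copies. So there is almost surely no infinite descending path. Let $O_v(x,y)$ be the number of offers to the root with mark less than $y$, and let
$$\phi_v(x,y)=\E\big[(b-O_v(x,y))_+\mid\mF\big].$$

\begin{lemma}
\label{lem:transfer}
Let $\tau_v(x,y)$ be the total variation distance between the law of $(b-O_v(x,y))_+$ given $\mF$, and the law of $\rho(v,i_y)$ given $\mF$ and $v=v_{i_x}$. If $T\to\infty$ slowly enough, then
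$$\sup_y\int_0^T\En[\tau_v(x,y)]\dd x\to0 .$$
\end{lemma}

\begin{proof}
Once the edges among the $t$ best nodes have been scanned, the system on $H$ differs from the true one only in that the nodes of rank at most $t-n$ lose their free slots. By Lemma~\ref{lem:l1} and Theorem~\ref{th:tail}, this contributes at most $2B(t-n,t)\le CT^{-1/2}$ to the integral.

We now compare $H$ with the tree, first for bounded $T$. By \S\ref{app:local}, the ball of radius $r$ around $v_{i_x}$ in $H$ is a tree with probability $1-o(1)$, and its size is tight. As $n\to\infty$, the order of its nodes and their positions relative to $i_y$ can be coupled with those of independent marks, with probability $1-o(1)$. The two numbers of free slots then agree, unless a descending path has length $r$. By~\eqref{eq:descending}, applied to $2n$ ranks, this is unlikely for large $r$. The error thus tends to $0$, uniformly in $x$ and $y$. A diagonal argument allows $T\to\infty$ slowly.
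\end{proof}

We fix such a sequence $T\to\infty$, with $T=o(pJ)$. On average, at most $B(i_y,i_{y+h})/p$ stable edges join a rank at most $i_y$ to a rank above $i_{y+h}$. Hence, uniformly in $y$ and $0\le h\le T-y$,
\begin{equation}
\int_{y+h}^T\En[b-\phi_v(x,y)]\dd x\le C(1+h)^{-1/2}+o(1).
\label{eq:treetail}
\end{equation}

\paragraph{The equation}
For adjacent $v,z\in Y$, let $q_{vz}(x,y)$ be the probability, given $\mF$, that $v$ with mark $x$ makes an offer to $z$ with mark $y$. It is the probability that fewer than $b$ of the offers counted by $O_v(x,y)$ come from children other than $z$. Given $\mF$, the variable $O_v(x,y)$ is a sum of independent indicators, one per child. The parameter of $z\in Y$ is $\frac1T\int_0^yq_{zv}(y',x)\dd y'$. Differentiating, we get for almost every $y$
\begin{equation}
\partial_y\phi_v(x,y)=-\frac1T\sum_{z\in Y,\ z\sim v}q_{vz}(x,y)\,q_{zv}(y,x).
\label{eq:exact}
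\end{equation}

Let $y_0=T-\sqrt T$ and $y\ge y_0$. An offer with mark less than $y_0$ exists with probability at most $b-\phi_v(x,y_0)$. The offers with mark in $[y_0,y)$ are independent indicators with parameters at most $T^{-1/2}$. A sum of independent indicators is, in total variation, within its largest parameter of the Poisson law with the same mean~\cite{bh}. For a Poisson variable $O$, we have $\prob(O<c)=f_c(\E(b-O)_+)$. Since $f_c$ is Lipschitz,
\begin{equation}
\big|\prob(O_v(x,y)<c\mid\mF)-f_c(\phi_v(x,y))\big|+\big|q_{vz}(x,y)-f(\phi_v(x,y))\big|\le C\,r_v(x),
\label{eq:poisson}
\end{equation}
where $r_v(x)=b-\phi_v(x,y_0)+T^{-1/2}$.

By~\eqref{eq:treetail}, we can choose $K\to\infty$ so slowly that $K\int_{T-K}^T\En[r_v(x)]\dd x\to0$. In particular $K^2T^{-1/2}\to0$. On the square $\mathcal Q=[T-K,T]^2$, equations~\eqref{eq:marginal}, \eqref{eq:exact} and~\eqref{eq:poisson} then give
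\begin{equation}
\iint_{\mathcal Q}\En\Big|\partial_y\phi_v(x,y)+\frac1T\sum_{z\in Y,\ z\sim v}f(\phi_v(x,y))f(\phi_z(y,x))\Big|\dd x\dd y\to0 .
\label{eq:pde}
\end{equation}

\subsection{Resolution}
\label{app:resolution}

Our goal is to show that, for every fixed $M$,
\begin{equation}
\sup_{T-M\le y\le T}\ \int_{T-M}^T\En\big|\phi_v(x,y)-\psi(y-x)\big|\dd x\to0 .
\label{eq:goal}
\end{equation}

\paragraph{Entropy}
We compare $\phi_v$ with all the translates of the wave at once, in the spirit of the entropies of Kruzhkov~\cite{kruzhkov} and of their adapted version~\cite{ap}. For $a\in[0,b]$ and $h\in\mathbb R$, let
$$\eta(a,h)=\int_{\psi(h)}^a\tanh\big(h-\psi^{-1}(s)\big)\dd s .$$
This function is $C^1$ with bounded derivatives. It satisfies $0\le\eta(a,h)\le|a-\psi(h)|$, and it vanishes only at $a=\psi(h)$. Write $a=\psi(h-\theta)$ with $\theta\in[-\infty,\infty]$. By~\eqref{eq:wave},
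$$\partial_a\eta=\tanh\theta,\qquad
\partial_h\eta=\int_0^\theta\tanh'(u)\,f(\psi(h-u))f(\psi(u-h))\dd u .$$
For a second value $a'=\psi(-h-\theta')$, we define the dissipation
\begin{align*}
\Delta(a,a',h)&=\big(\partial_a\eta(a,h)+\partial_a\eta(a',-h)\big)f(a)f(a')-(\partial_h\eta)(a,h)-(\partial_h\eta)(a',-h)\\
&=\int_{-\theta'}^{\theta}\tanh'(u)\,\Big(f(a)f(a')-f(\psi(h-u))f(\psi(u-h))\Big)\dd u .
\end{align*}
If $-\theta'<u<\theta$, then $a>\psi(h-u)$ and $a'>\psi(u-h)$. If $\theta<u<-\theta'$, both inequalities are reversed, and so is the orientation of the integral. Hence $\Delta$ is continuous and nonnegative. It vanishes only if $\theta=-\theta'$, which means $a+a'=b$.

Let
$$e(x,y)=\En[\eta(\phi_v(x,y),y-x)],\qquad
\bar\Delta(x,y)=\Ee[\Delta(\phi_v(x,y),\phi_z(y,x),y-x)].$$
By~\eqref{eq:pde}, \eqref{eq:marginal} and the symmetry of $\Ee$, the function $\partial_y[e(x,y)]+\partial_x[e(y,x)]+\bar\Delta(x,y)$ tends to $0$ in $L^1(\mathcal Q)$. We integrate it over $[y_1,T]\times[y_1,y_2]$ and use $e\ge0$. Uniformly in $T-K\le y_1\le y_2\le T$, this gives
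\begin{equation}
\int_{y_1}^Te(x,y_2)\dd x+\int_{y_1}^T\!\!\int_{y_1}^{y_2}\bar\Delta(x,y)\dd y\dd x\le2\int_{y_1}^Te(x,y_1)\dd x+o(1).
\label{eq:entropy}
\end{equation}
Moreover $e(x,y)\le\En[b-\phi_v(x,y)]+\psi(x-y)$, so~\eqref{eq:treetail} implies
\begin{equation}
\int_{y+h}^Te(x,y)\dd x\le C(1+h)^{-1/2}+o(1).
\label{eq:etail}
\end{equation}
Taking $y_1=T-K$ and $y_2=T$, we find that $\iint_{\mathcal Q}\bar\Delta\le C$.

\paragraph{An interval with little dissipation}
Fix $\ell\ge1$, and round it up to a multiple of $p$. As $K\to\infty$, there is an interval $I\subset[T-K,T-K/2]$ of length $\ell$, with ends in $p\mathbb Z$, such that $\iint_{I^2}\bar\Delta\to0$. For bounded functions of $(v,z,x,y)$, we write $g\approx g'$ if $\iint_{I^2}\Ee|g-g'|\to0$. By compactness,
\begin{equation}
\phi_v(x,y)+\phi_z(y,x)\approx b .
\label{eq:complement}
\end{equation}
Let $\Psi_h$ be the flow of the differential equation~\eqref{eq:wave} on $[0,b]$. For $|h|\le\ell$ these maps are increasing and uniformly bi-Lipschitz, and $b-\Psi_{-h}(a)=\Psi_h(b-a)$. By~\eqref{eq:pde} and~\eqref{eq:complement}, the function $y\mapsto\phi_v(x,y)$ solves this differential equation on $I$, up to an error that tends to $0$ in mean. Gr\"onwall's lemma on the bounded interval $I$ gives
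$$\phi_v(x,y)\approx\Psi_{y-x}(\phi_v(x,x)).$$
Substituting this in~\eqref{eq:complement}, we get $\phi_v(x,x)\approx b-\phi_z(y,y)$. The right side does not depend on $x$. So, if $a_v$ is the average of $\phi_v(x,x)$ over $I$,
\begin{equation}
\phi_v(x,y)\approx\Psi_{y-x}(a_v).
\label{eq:shifted}
\end{equation}
In other words, each node follows its own translate of the wave.

\paragraph{Removing the shift}
For $v\in Y$, define
$$k(v)=\frac1{\ell^2}\iint_{I^2}\E\Big[\tfrac2b\rho(v,i_y)-1\ \Big|\ \mF,\ v=v_{i_x}\Big]\dd x\dd y\in[-1,1].$$
We extend $k$ by $0$ and put $\bar k=Wk/T$. By Lemma~\ref{lem:transfer}, $k(v)$ is close in mean to the average of $\frac2b\phi_v-1$ over $I^2$. So~\eqref{eq:complement} gives $k(v)+k(z)\approx0$.

Besides, $k$ is $T/\ell$ times an average of vectors $\E[\xi\mid\mF]$, with $\xi$ as in Lemma~\ref{lem:slow}. Jensen's inequality gives $\E\|\Pi\bar k\|^2\le(d/\ell)^2\sup_\xi\E\|\Pi\xi\|^2\to0$.

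Split $Y$ into two halves $X,X'$ using fresh uniform randomness, and let $g,g'$ be the restrictions of $k$. Lemma~\ref{lem:sampling} applies with $L=T/2$, for any fixed $\delta$. The function $\bar g-\bar k=\bar k-\bar g'$ equals $W(\sigma k)/T$, where $\sigma$ is a uniform balanced sign vector on $Y$. Therefore $\E\|\bar g-\bar k\|^2\le2/T$. Also, $\E\|\bar k\|^2$ is bounded, and
$$\E[g'^2]_{X'}=\En[k^2],\qquad
\E[g'\hat g]_{X'}=\frac n{n-1}\Ee[k(v)k(z)]=-\En[k^2]+o(1).$$
We take expectations in~\eqref{eq:s2}, first with $(\alpha,\beta)=(\frac12,-\frac12)$ and then with $(\alpha,\beta)=(0,-1)$:
\begin{align*}
\E\|\bar k\|^2+\En[k^2]&\le\En[k^2]+(1-\gamma/2)^2\,\E\|\bar k\|^2+\delta+o(1),\\
2\,\En[k^2]&\le\En[k^2]+\E\|\bar k\|^2+\delta+o(1).
\end{align*}
As $\delta$ is arbitrary, the first line gives $\E\|\bar k\|^2\to0$, and the second gives $k(v)\approx0$.

The average of $\Psi_{y-x}(a)$ over $I^2$ is increasing and bi-Lipschitz in $a$, and it equals $b/2$ at $a=b/2$. With~\eqref{eq:shifted}, we deduce that $a_v\approx b/2$. Thus $\phi_v(x,y)\approx\psi(y-x)$, and $\iint_{I^2}e\to0$.

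\paragraph{Propagation}
Choose $y_1$ in the first half of $I$ such that $\int_Ie(x,y_1)\dd x\to0$. By~\eqref{eq:etail}, the right side of~\eqref{eq:entropy} is at most $C\ell^{-1/2}+o(1)$. Since $\ell$ is arbitrary, $\int_{T-K/2}^Te(x,y)\dd x\to0$, uniformly in $y\ge T-K/2$. As $\eta(a,h)$ vanishes only at $a=\psi(h)$, compactness gives~\eqref{eq:goal}.

Finally, $S_c(i,j+1)=\prob(\rho(v_i,j)>b-c)$. So Lemma~\ref{lem:transfer}, \eqref{eq:poisson} and~\eqref{eq:goal} yield
\begin{equation}
\sup_{T-M\le y\le T}\ \int_{T-M}^T\big|S_c(i_x,i_y+1)-f_c(\psi(y-x))\big|\dd x\to0 .
\label{eq:bulk}
\end{equation}

\subsection{Uniform convergence}
\label{app:uniform}

We need two consequences of the exchangeability of the ranks. First, for $k\le k'<l$,
\begin{equation}
\prob\big(v_l\text{ has a neighbor in }Z(k,k')\big)\le C(1+p(k'-k))^{-1/2}.
\label{eq:touch}
\end{equation}
To see this, let $r=\lceil1/p\rceil$; we may assume that $r\le k'-k$. For $l'\in(k'-r,k']$, the set $Z(k,l'-1)$ contains $Z(k,k')$ and depends only on the $l'-1$ best nodes. So the left side is at most the probability that $v_{l'}$ has a neighbor in $Z(k,l'-1)$. In that case $v_{l'}$ has a mate of rank at most $k$. Averaging over $l'$ gives the bound $B(k,k'-r)$, and Theorem~\ref{th:tail} applies.

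Second, let $k'\le N-2/p$, and let $\mathcal E$ be an event determined by the graph on $v_1,\dots,v_{k'}$ and $v_i$. For $j>k'$ with $j\ne i$,
\begin{equation}
\prob(\mathcal E,\ v_i\sim v_j)\le Cp\sqrt{\prob(\mathcal E)} .
\label{eq:cs}
\end{equation}
Indeed, the left side does not depend on $j$. Average it over $r$ values of $j$ and use the Cauchy--Schwarz inequality, the number of neighbors of $v_i$ among $r$ ranks having a bounded second moment.

\begin{lemma}
\label{lem:equi}
Suppose that $p|i-j|$ is bounded and that $p(|i-i'|+|j-j'|)\to0$. Then $S_c(i,j)-S_c(i',j')\to0$. If $i\ne j$ and $i'\ne j'$, then also $D_c(i,j)-D_c(i',j')=o(p)$.
\end{lemma}

\begin{proof}
We start with $D_c$. Discard the nodes ranked after $\max(i,j,i',j')$. Take $u=v_i$ and $u'=v_j$ out of the ranking, and put them back at the ranks $i'$ and $j'$. The new ranking is still uniform. For a fixed $M$, let $k'=\min(i,j,i',j')-\lceil2/p\rceil$ and $k=k'-\lceil M/p\rceil$, with $Z(k,k')=\emptyset$ if $k<1$. There are two bad events:
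\begin{itemize}
\item $u$ or $u'$ has a neighbor in $Z(k,k')$;
\item some node of rank greater than $k$ has two neighbors whose relative order changes.
\end{itemize}
Suppose that neither occurs. In both rankings, the edges from $\{u,u'\}$ to the $k$ best nodes are not stable, so we can delete them. All preference lists are then the same in the two systems, and so are the stable configurations.

Only the case $u\sim u'$ matters for $D_c$. By~\eqref{eq:touch} and~\eqref{eq:cs}, it occurs together with the first event with probability at most $CpM^{-1/4}$. The second event requires a path of length two from $u$ or $u'$, whose middle node lies among $O(M/p)$ ranks. This path ends either at the other moved node, closing a triangle, or at one of $o(1/p)$ ranks. By~\eqref{eq:counts}, this happens together with $u\sim u'$ with probability $o(p)$. We conclude by letting $M\to\infty$.

For $S_c$, we move $u$ only. We add the bad event that some neighbor of $u$ has rank less than $j$ before the move but not less than $j'$ after it, or conversely. The three events have total probability $O(M^{-1/2})+o(1)$.
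\end{proof}

We can now finish the proof of Theorem~\ref{th:main}. It suffices to treat sequences of ranks $(i,j)$ for which $pi$ and $p(j-i)$ have finite or infinite limits.

\paragraph{Distribution functions near the diagonal}
Let $p|i-j|$ be bounded. If $pi$ is bounded, Lemma~\ref{lem:top} applies. If $pi\to\infty$, we use~\eqref{eq:bulk} with $J=\max(i,j-1)$. It provides ranks $i'$ with $p|i-i'|\to0$ at which the integrand tends to $0$. Lemma~\ref{lem:equi} then gives
\begin{equation}
S_c(i,j)-f_c(\psi(pj-pi))\to0 .
\label{eq:pointwise}
\end{equation}

To compare the wave with $\mS_c$, take $x_m\to\infty$ and $h_m\to h$. For each $m$, choose an Erd\H{o}s--R\'enyi overlay of degree greater than $x_m+|h_m|$. By Lemma~\ref{lem:top} for this fixed degree, we can take $N$ so large that $\varepsilon\le1/m$, and that $S_c(\lceil x_m/p\rceil,\lceil(x_m+h_m)/p\rceil)$ is within $1/m$ of $\mS_c(x_m,x_m+h_m)$. These overlays satisfy both assumptions, so~\eqref{eq:pointwise} gives $\mS_c(x_m,x_m+h_m)\to f_c(\psi(h))$.

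This is the last claim of Theorem~\ref{th:main}. It follows that $S_c(i,j)-\mS_c(pi,pj)\to0$ uniformly on every strip $p|i-j|\le M$. It also follows that $\mS_c$ and $\mD_c$ are uniformly continuous on every strip $|x-y|\le M$.

\paragraph{Densities near the diagonal}
Let $i\ne j$, with $p|i-j|$ bounded. Take an interval of ranks $[j_0,j_0+s)$ that contains $j$, with $ps\to0$ slowly enough. Lemma~\ref{lem:equi} and the previous step give
$$\frac{D_c(i,j)}p=\frac{S_c(i,j_0)-S_c(i,j_0+s)}{ps}+o(1)=\mD_c(pi,pj)+o(1).$$
The possible term $D_c(i,i)=0$ is negligible because $s\to\infty$.

\paragraph{Away from the diagonal}
Let $p(j-i)\to\infty$. By monotonicity in the second variable, $S_c(i,j)$ and $\mS_c(pi,pj)$ are both at most $\mS_c(pi,pi+M)+o(1)$. The limit of this bound is small for large $M$. This follows from the convergence to the wave if $pi\to\infty$, and from $\Lambda(x,y)\ge yF_b(x)$ otherwise. So both quantities tend to $0$. In the same way, both tend to $1$ if $p(j-i)\to-\infty$.

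For the densities, let again $p(j-i)\to\infty$, and put $k'=j-\lceil2/p\rceil$. If $v_i\leftrightarrow v_j$, then $v_i\sim v_j$ and $\rho(v_i,k')>0$. By~\eqref{eq:cs}, $D_c(i,j)$ and $D_c(j,i)$ are at most $Cp\sqrt{S_b(i,k'+1)}=o(p)$. On the other hand, $\mD_c(pi,pj)$ and $\mD_c(pj,pi)$ are at most $\mS_b(pi,pj)=o(1)$. Theorem~\ref{th:main} is proved.

\section{Proof of Theorem~\ref{th:converse}}
\label{app:converse}

We expand the probability that two consecutive nodes near the top of the ranking are mates. Triangles appear at the first order, and four-cycles at the second.

\subsection{Expansion}

We have $D_1(1,2)=d/(N-1)\ge p$, whereas $\mD_1(p,2p)\le e^{-p}$. The hypothesis therefore forces $p\to0$, and so $N\to\infty$.

Fix a small $x>0$, and let $n=\lfloor x/p\rfloor$, $u=v_{n+1}$ and $u'=v_{n+2}$. All probabilities below are conditional on $u\sim u'$. Since $\mD_1(x,x)=(2-e^{-x})^{-2}$, the hypothesis gives
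\begin{equation}
\prob(u\leftrightarrow u')=1-2x+4x^2+O(x^3)+o(1).
\label{eq:target}
\end{equation}
For $U\subset\{1,\dots,n\}$, let $g(U)$ be the indicator that $u\leftrightarrow u'$ in the system restricted to $u$, $u'$ and the ranks in $U$. Let $g^*(U)=\sum_{U'\subset U}(-1)^{|U\setminus U'|}g(U')$. By M\"obius inversion,
$$\prob(u\leftrightarrow u')=\sum_U\E g^*(U).$$
We have $g^*(\emptyset)=1$ and $|g^*(U)|\le2^{|U|}$. Moreover $g^*(U)=0$ unless the restricted graph is connected, because a node outside the component of $u$ has no effect on $g$.

If $|U|=k$, at most $(k+2)^k$ spanning trees contain the edge $\{u,u'\}$. By regularity, each one is present with probability at most $(d/(N-n-1))^k\le(2p)^k$. So the sets of size $k$ contribute at most $(Cx)^k$ in absolute value, where $C$ is an absolute constant.

\subsection{First order}

For a node $z$ among the $n$ best, let $\iota_z$ be the indicator that $z$ is adjacent to $u$ or $u'$. The corresponding singleton has $g^*=-\iota_z$. The pair $(u,u')$ has law $w_{uu'}/(Nd)$. With $t_2$ and $t_3$ defined as in \S\ref{app:local}, we get
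$$\prob(z\sim u)=\frac{d(1-t_2)}{N-2},\qquad \prob(z\sim u,\ z\sim u')=\frac{d\,t_3}{N-2}.$$
Hence $\prob(u\leftrightarrow u')=1-(2-2t_2-t_3)x+O(x^2)+o(1)$. Comparing with~\eqref{eq:target} gives $\limsup(2t_2+t_3)\le Cx$ for all small $x$. As $t_2$ and $t_3$ are nonnegative, both tend to $0$.

\subsection{Second order}

Consider two nodes $z,z'$ among the $n$ best. If they are adjacent, they are mates in the restricted system, and $g=1$. Otherwise $g=(1-\iota_z)(1-\iota_{z'})$. For this pair, we thus have
$$g^*=\iota_z\iota_{z'}+1_{z\sim z'}(\iota_z+\iota_{z'})-1_{z\sim z'}\,\iota_z\iota_{z'} .$$
We use the computation that led to~\eqref{eq:counts}. Since $t_3\to0$, connected patterns on these four nodes that contain a triangle have probability $o(p^2)$. Since $t_2\to0$, each spanning tree through $\{u,u'\}$ has probability $(1+o(1))p^2$. Each of the first two terms therefore has mean $(4+o(1))p^2$.

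Up to triangles, the last term counts the two four-cycles through the edges $\{u,u'\}$ and $\{z,z'\}$. The closed walks of length four have total weight $\tr W^4=Nd^3\varepsilon$, and those with a repeated node weigh at most $2Nd^3t_2$. So each of the two cycles has probability $(\varepsilon+o(1))p^2$. Summing over the $\binom n2$ pairs,
$$\prob(u\leftrightarrow u')=1-2x+(4-\varepsilon)x^2+O(x^3)+o(1).$$
With~\eqref{eq:target}, this gives $\limsup\varepsilon\le Cx$ for all small $x$. Hence $\varepsilon\to0$, which proves Theorem~\ref{th:converse}.

\end{document}
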